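# The Price of Selective Labels over the Set of Good Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lender searching the set of good models for a fairer one observes outcomes only for the applicants it funded. Existing guarantees for this search require the outcome regression to be known or consistently estimated. We determine exactly how much accuracy is lost without that requirement. Suppose that funding is unconfounded and that every applicant is funded with probability at least $1/\Gamma$. Under a cap on the statistical parity disparity, training on funded applicants can multiply the best achievable loss by $\Gamma$. For misclassification and squared loss, we show that the optimal factor is $(1+\Gamma)/2$. It is attained by a convex reject inference method that does not need to know $\Gamma$. Attaining it requires both the features of rejected applicants and randomization over an unbounded number of models. We give a formula for the optimal factor under every bounded Lipschitz loss, and show that no finite factor exists under a cap on balance for the positive or negative class. We also find the exact margin by which an alternative must beat a benchmark classifier before an audit is guaranteed to detect it.

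## 1 Introduction

Risk assessments in lending, hiring and pretrial release are trained on the cases that earlier decision makers selected, and are then applied to everyone. Coston, Rambachan and Chouldechova [1] study how to find a model with small predictive disparities in this setting. Their algorithm, FaiRS, optimizes over *the set of good models*, meaning those whose loss on the full population is below a tolerance.

They consider three treatments of the missing outcomes. The known good-bad approach (KGB) drops the rejected applicants. Reject inference by extrapolation (RIE) imputes their outcomes from a fitted outcome model. Interpolation and extrapolation (IE) imputes every outcome. Their guarantee under selective labels takes the true outcome regression as an input.

The models being searched are usually simple, while the outcome regression and the funding process need not be. This raises a question: if we control only the complexity of the models being searched, how far must we enlarge the set of good models before a fair member can be found?

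We call the required enlargement factor the *price of selective labels*. When funding probabilities are at least $1/\Gamma$, a change of measure shows that KGB pays at most $\Gamma$. To our knowledge, no smaller factor was known for general classes without further assumptions, even in the absence of a fairness constraint. We show that reject inference can remove exactly half of the excess $\Gamma-1$. Two changes to RIE suffice. The outcome model is fitted over *fair mixtures* of the candidate models, and one squared bias term is counted twice.

**Contributions**: We (1) propose reflected reject inference, which attains the factor $(1+\Gamma)/2$ for all $\Gamma$ simultaneously [§4.1–4.2]; (2) prove that this factor is optimal, that it cannot be attained from funded records alone or with mixtures of bounded size, and that balance constraints have infinite price [§4.3]; (3) determine the price for every bounded Lipschitz loss [§5]; and (4) derive the sharp margin for auditing a benchmark classifier [§6].

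## 2 Background and Related Work

### 2.1 Good Models and Fair Learning

Breiman [2] drew attention to the multiplicity of accurate models. The reductions approach [3, 4] learns randomized predictors under fairness constraints, and [1] adapts it to the set of good models. Following [5], FaiRS compresses its output to a mixture of two models. This compression preserves the guarantees when losses can be estimated. In our setting it strictly raises the price.

### 2.2 Selective Labels and Reject Inference

Whether reject inference can improve on KGB is an old question in credit scoring [6]. Rambachan, Coston and Kennedy [7] bound predictive performance under confounded selection. Liu, Molinari and Velez [8] study identification of fairness-accuracy frontiers under selective labels, construct robust improvements on a status quo, and give debiased estimators under selection on observables. The estimators in both papers rely on consistently estimated nuisance functions.

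Without restrictions on those functions, uniformly consistent estimation is impossible even under unconfounded selection [9]. Related impossibility results hold for covariate shift [10] and conditional independence testing [11]. Our lower bounds borrow from these works the idea of hiding the outcome in a feature that the sample cannot decode. Our contribution is the exact guarantee that remains possible.

### 2.3 Covariate Shift and Robust Decisions

Amortila, Cao and Krishnamurthy [12] avoid amplification by the density ratio when some model is uniformly close to the regression function. We make no such assumption. Agarwal and Zhang [13] minimize worst-case additive regret over a given family of weights, and §5 uses a dual representation of bounded weights of the kind found there. Manski [14] shows that missing outcomes make randomized decisions optimal for minimax regret. Kallus and Zhou [15] certify improvement over a baseline under bounded confounding, which is the principle behind §6.

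The closest algorithmic precedent is Germain et al. [16]. They split the risk of a randomized classifier into a disagreement term, estimated from unlabelled data, and a joint error term, weighted by a density ratio parameter. They bound risk by these quantities, but do not determine the best ratio to the optimal risk. Our objective on rejected applicants has the form of the $Q$-aggregation criterion [17], which was introduced for a different purpose.

## 3 Setting and Problem Formulation

An applicant is a draw $(X,A,D,Y^*)\sim P$, with features $X$, group $A\in\{0,1\}$, funding decision $D\in\{0,1\}$ and outcome $Y^*\in\mathcal Y\subseteq[0,1]$. We observe $n\ge2$ independent copies of $(X,A,D,Y)$, where $Y=DY^*$. Sample averages are written $\hat{\mathbb E}$.

Let $\mathcal F$ be a class of functions of $X$ with values in $\mathcal U\subseteq[0,1]$, and let $\Delta(\mathcal F)$ be the set of finitely supported distributions on it. The mean prediction of $Q\in\Delta(\mathcal F)$ is $m_Q=\sum_fQ(f)f$. We assume the usual measurability conditions throughout.

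**Assumption 1.** The threshold classifiers $(x,z)\mapsto1\{f(x)\ge z\}$, $f\in\mathcal F$, have VC dimension at most $d$, where $1\le d<\infty$. Each group has probability at least a fixed constant $p_0\in(0,1/2]$.

**Assumption 2.** $D$ is independent of $Y^*$ given $X$, and $\mathbb P(D=1\mid X)\ge1/\Gamma$.

Our upper bounds do not use the independence. They depend on selection only through $\pi:=\mathbb P(D=1\mid X,Y^*)$. Our lower bounds hold under the full assumption.

### 3.1 Losses and Disparities

For a loss $l:\mathcal Y\times\mathcal U\to[0,1]$ and coefficients $|\beta_0|,|\beta_1|\le1$, define
$$\operatorname{loss}(Q)=\sum_fQ(f)\,\mathbb E\,l(Y^*,f(X)),\qquad \operatorname{disp}(Q)=\sum_{a=0}^1\beta_a\,\mathbb E[m_Q(X)\mid A=a].$$
Statistical parity is the case $(\beta_0,\beta_1)=(-1,1)$, and the affirmative action measure of [1] is the case $(0,1)$. The sample version $\widehat{\operatorname{disp}}$ needs no outcomes, and we set averages over an empty group to zero. Balance for the positive or negative class additionally conditions on $Y^*=1$ or $Y^*=0$. We treat balance separately in Theorem 2.

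Squared loss is $l(y,u)=(y-u)^2$. Misclassification loss is its special case with $\mathcal Y=\mathcal U=\{0,1\}$.

### 3.2 The Price of Selective Labels

For a cap $t\ge0$, let
$$\operatorname{opt}(t)=\inf\{\operatorname{loss}(Q):|\operatorname{disp}(Q)|\le t\}.$$
We consider only caps that some $Q$ meets. The value $\operatorname{opt}(t)$ is the loss tolerance at which the set of good models begins to contain a model meeting the cap.

**Definition 1.** A factor $\kappa\ge1$ is **attainable** if, for every feature space, class $\mathcal F$, disparity and cap, there are procedures returning $\hat Q_n\in\Delta(\mathcal F)$ such that
$$(|\operatorname{disp}(\hat Q_n)|-t)_+\to0\quad\text{and}\quad(\operatorname{loss}(\hat Q_n)-\kappa\operatorname{opt}(t))_+\to0$$
in probability, uniformly over laws satisfying Assumptions 1–2. The **price** is the infimum of the attainable factors.

Procedures may be randomized and may know $\Gamma$. The price is at most $\Gamma$, because $\mathbb E[Dl]\le\mathbb E[l]\le\Gamma\,\mathbb E[Dl]$ for every model.

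## 4 A Reject Inference Approach Without an Outcome Oracle

This section concerns squared loss. Fix a failure probability $\delta$ and set
$$\nu=c\sqrt{\frac{d\log n+\log(1/\delta)}n},$$
where the constant $c$, which depends only on $p_0$, comes from Lemma 1.

### 4.1 Computing the Reflected Solution

**Algorithm 1: Reflected reject inference.** Let $\hat{\mathcal C}=\{Q:|\widehat{\operatorname{disp}}(Q)|\le t+\nu\}$. Solve both minimizations below to accuracy $\nu^2$.

1. Minimize $\hat{\mathbb E}[D(Y-m_Q(X))^2]$ over $\hat{\mathcal C}$. Let $\hat g$ be the mean prediction of the solution.
2. Form the pseudo-outcomes $\hat Y=Y+(1-D)\hat g(X)$.
3. Return a minimizer $\hat Q$ over $\hat{\mathcal C}$ of
$$\hat{\mathbb E}\Big[\sum_fQ(f)(\hat Y-f(X))^2+(1-D)\big(m_Q(X)-\hat g(X)\big)^2\Big].\tag{1}$$

The first term in (1) is the RIE loss. On a rejected applicant it equals the variance of the prediction under $Q$ plus the squared bias $(m_Q-\hat g)^2$. The second term counts that bias again.

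At an exact optimum, $\hat Q$ is a least squares fit to data in which each rejected applicant has outcome $2\hat g-m_{\hat Q}$. This is the reflection of its own prediction through the outcome model, which gives the method its name.

Both objectives are convex quadratics with bounded curvature. The Frank–Wolfe method [18] solves each in $O(\nu^{-2})=O(n)$ linear minimizations over $\hat{\mathcal C}$. These are constrained cost-sensitive problems of the type handled by the reductions approach.

### 4.2 Error Analysis

**Theorem 1.** *Suppose Assumption 1 holds. With probability at least $1-\delta$, both $\hat Q$ and $\hat g$ have absolute disparity at most $t+2\nu$, and simultaneously for all $\Gamma\ge1$,*
$$\operatorname{loss}(\hat Q)\le\frac{1+\Gamma}2\operatorname{opt}(t)+2\,\mathbb E(1-\Gamma\pi)_++20\Gamma\nu.$$
*If $\pi\ge1/\Gamma$, the middle term vanishes, and on the same event*
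$$\mathbb E(Y^*-\hat g(X))^2\le\frac{(1+\Gamma)^2}{4\Gamma}\operatorname{opt}(t)+10\Gamma\nu.$$

The theorem does not require $\hat g$ to approximate the outcome regression. It also tolerates violations of positivity: applicants with $\pi<1/\Gamma$ add at most twice their population share to the bound.

The second bound applies when the decision maker may deploy an average of scores, which need not belong to $\mathcal F$. Its factor is the constant in the classical Kantorovich inequality.

### 4.3 Lower Bounds

**Theorem 2.** *Let $\Gamma>1$. Unless stated otherwise, take misclassification loss and statistical parity.*

*(a) No factor below $(1+\Gamma)/2$ is attainable, even by procedures that may return any randomized classifier. For squared loss, no factor below $(1+\Gamma)^2/(4\Gamma)$ is attainable, even by procedures that may return any real-valued predictor.*

*(b) No factor below $\Gamma$ is attainable without the records of rejected applicants, even if their number and the exact disparity of every model are given.*

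*(c) Let $M>k$ be even. No factor below $1+(\Gamma-1)\frac M{2(M-1)}$ is attainable with mixtures of at most $k$ models.*

*(d) If the disparity is balance for the positive class or for the negative class, no finite factor is attainable.*

Classifiers are a special case of scores. Theorem 1 and part (a) therefore show that **the price is exactly $(1+\Gamma)/2$ for both misclassification and squared loss**. Knowing $\Gamma$ does not lower it, and neither does knowing that selection is unconfounded.

By part (c), a single model pays $\Gamma$, and a mixture of two pays at least $(1+2\Gamma)/3$. The examples work with a cap that never binds. In that case, any method that minimizes a linear estimate of the loss and returns an extreme point pays at least $\Gamma$. This covers KGB, RIE, IE and inverse propensity weighting, whichever nuisance estimator they use.

Part (d) concerns caps that must be met in the limit. It does not rule out guarantees that allow a fixed violation of the cap.

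## 5 The Price for a General Loss

The price for a general loss is determined by an inequality that involves no features and no model class.

**Definition 2.** A finitely supported triple $(T,U,W)\in\mathcal Y\times\mathcal U\times[1,\Gamma]$ is **admissible** if $T$ and $U$ are independent and $\mathbb E[W\mid U]$ is constant. Let $U'$ be a copy of $U$ independent of the triple. Define $\kappa(l,\Gamma)$ to be the smallest $\kappa\ge1$ such that
$$\mathbb E[W\,l(T,U')]\le\kappa\,\mathbb E[W\,l(T,U)]\quad\text{for every admissible triple.}\tag{2}$$

Here $T$ is an outcome among funded applicants and $W$ is an inverse funding probability. The predictions $U$ and $U'$ look equally good in the data, but only $U$ is aligned with the hidden selection. The condition on $\mathbb E[W\mid U]$ ensures that rejection rates do not reveal this alignment. Since $(T,U)$ and $(T,U')$ have the same law, $\kappa(l,\Gamma)\le\Gamma$.

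**Theorem 3.** *If $l$ is Lipschitz in its second argument, the price equals $\kappa(l,\Gamma)$. Under Assumptions 1–2, a procedure that knows $\Gamma$ satisfies, with probability at least $1-\delta$,*
$$|\operatorname{disp}(\hat Q)|\le t+O(\nu),\qquad\operatorname{loss}(\hat Q)\le\kappa(l,\Gamma)\operatorname{opt}(t)+O(\Gamma^2\nu).$$
*The constants depend only on $p_0$ and the Lipschitz constant.*

This procedure runs exponential weights over a finite cover of $\mathcal F$, and we do not claim that it is computationally efficient. For binary outcomes, the price reduces to an optimization over four numbers. This includes the logistic loss used in [1].

**Corollary 1.** *Let $\mathcal Y=\{0,1\}$ and $L(p,u)=p\,l(1,u)+(1-p)\,l(0,u)$. Then*
$$\kappa(l,\Gamma)=1+\sup\frac{L(p,u')+L(p',u)-L(p,u)-L(p',u')}{\big(\sqrt{L(p,u)}+\sqrt{L(p',u')}\big)^2}.$$
*The supremum is over $u,u'\in\mathcal U$ and $0\le p'\le p\le1$ with $p\le\Gamma p'$ and $1-p'\le\Gamma(1-p)$, and $0/0=0$. For classification with false positive cost $c_0>0$ and false negative cost $c_1>0$, the price is*
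$$1+(\Gamma-1)\frac{c_0+c_1}{(\sqrt{c_0}+\sqrt{c_1})^2}.$$

The worst-case benefit of reject inference is thus largest for equal costs. It disappears as the costs become very unequal.

## 6 Application: Auditing a Benchmark Model

An auditor caps the loss and minimizes the disparity. Take misclassification loss and a benchmark classifier $\tilde f$ that can be evaluated on every applicant. Call $Q$ good if $\operatorname{loss}(Q)\le\tau\operatorname{loss}(\tilde f)$, where $1\le\tau<\Gamma$. The auditor must report only good models, although neither side of this inequality can be estimated uniformly well.

Define
$$\operatorname{cost}(Q)=\sum_fQ(f)\,\mathbb E\Big[1\{f(X)\ne\tilde f(X)\}\Big((1+\tau)\Gamma D\,1\{Y=\tilde f(X)\}-\tau\Big)\Big].$$
The audit minimizes $|\widehat{\operatorname{disp}}(Q)|$ to accuracy $\nu$ subject to $\widehat{\operatorname{cost}}(Q)\le2\Gamma^2\nu$. It reports nothing if this is infeasible. This is the optimization problem of FaiRS with different case weights.

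**Theorem 4.** *Let $G=\Gamma+\tau(\Gamma-1)$ and suppose Assumptions 1–2 hold. With probability at least $1-\delta$:*

1. *Any reported model satisfies $\operatorname{loss}(\hat Q)\le\tau\operatorname{loss}(\tilde f)+4\Gamma^2\nu$.*
2. *For every $Q$ with $G\operatorname{loss}(Q)\le\tau\operatorname{loss}(\tilde f)$, a model is reported and $|\operatorname{disp}(\hat Q)|\le|\operatorname{disp}(Q)|+3\nu$.*

*For any factor smaller than $G$, there are a class and a benchmark for which no audit has both properties with uniformly vanishing errors and failure probability.*

At $\tau=1$, the audit is guaranteed to match any alternative that makes $2\Gamma-1$ times fewer errors than the benchmark. Bounding the two losses separately from funded records gives the larger factor $\Gamma^2$. The lower bound limits what an unsuccessful audit establishes. Without further assumptions, it does not exclude a fairer model that is more accurate by a factor just under $2\Gamma-1$.

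## 7 Conclusion

Without an accurate outcome model, the search for a fair model under selective labels has an exact multiplicative price. For misclassification and squared loss that price is $(1+\Gamma)/2$, and reflected reject inference attains it without knowing $\Gamma$. These are worst-case results, and the hard distributions have irregular outcome and propensity functions. We have not optimized the additive error terms. It remains open whether $\kappa(l,\Gamma)$ can be attained for every loss without knowing $\Gamma$.

## A Proofs of Main Results

### Proof of Theorem 1

Work on the event of Lemma 1 with weights $1,D,1-D,Y$. Every member of $\hat{\mathcal C}$ has absolute disparity at most $t+2\nu$, and every $Q'$ with $|\operatorname{disp}(Q')|\le t$ belongs to $\hat{\mathcal C}$. Fix such a $Q'$. We may assume $\nu\le1$, since otherwise the loss bounds are trivial. Write
$$g=\hat g,\quad m=m_{\hat Q},\quad m'=m_{Q'},\quad s=\sum_f\hat Q(f)f^2,\quad s'=\sum_fQ'(f)f^2.$$

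**Optimality conditions.** Move a fraction $\gamma$ of the way from either computed solution toward $Q'$. Its objective changes by $\gamma J+\gamma^2b$, where $J$ is the directional derivative and $0\le b\le1$. This change is at least $-\nu^2$. Taking $\gamma=\nu$ gives $J\ge-2\nu$.

For step 1 this says $\hat{\mathbb E}[D(Y-g)(m'-g)]\le\nu$. Applying Lemma 1 to the four terms of the product gives
$$\mathbb E[D(Y^*-g)(m'-g)]\le5\nu.\tag{3}$$

For step 3, put $\tilde Y=Y+(1-D)(2g-m)$. Then $J=\hat{\mathbb E}[s'-s-2\tilde Y(m'-m)]$. When this is expanded into terms covered by Lemma 1, the absolute coefficients sum to 18. Hence
$$\mathbb E[s-s'+2\tilde Y(m'-m)]\le20\nu.\tag{4}$$

**The randomized predictor.** We have
$$\operatorname{loss}(\hat Q)-\operatorname{loss}(Q')=\mathbb E[s-s'+2Y^*(m'-m)]$$
and $Y^*-\tilde Y=(1-D)(Y^*-2g+m)$. Let $\xi=Y^*+m'-2g$. By (4) and the inequality $2ab\le(a+b)^2/2$,
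$$\operatorname{loss}(\hat Q)-\operatorname{loss}(Q')\le20\nu+2\,\mathbb E[(1-D)(Y^*-2g+m)(m'-m)]\le20\nu+\tfrac12\mathbb E[(1-D)\xi^2].$$

The variable $\xi$ is a function of $(X,Y^*)$ with $\xi^2\le4$. Since $1-\pi\le(\Gamma-1)\pi+(1-\Gamma\pi)_+$,
$$\mathbb E[(1-D)\xi^2]\le(\Gamma-1)\,\mathbb E[D\xi^2]+4\,\mathbb E(1-\Gamma\pi)_+.$$

Finally, $\xi^2=(Y^*-m')^2+4(Y^*-g)(m'-g)$. By (3) and Jensen's inequality, $\mathbb E[D\xi^2]\le\operatorname{loss}(Q')+20\nu$. Combining these bounds,
$$\operatorname{loss}(\hat Q)\le\tfrac{1+\Gamma}2\operatorname{loss}(Q')+2\,\mathbb E(1-\Gamma\pi)_++10(1+\Gamma)\nu.$$
Take the infimum over $Q'$.

**The outcome model.** Let $K=(1+\Gamma)^2/(4\Gamma)$ and $w=(1+\Gamma)\pi$. The roots of $z^2-4K(z-1)$ are $1+1/\Gamma$ and $1+\Gamma$, and $w$ lies between them. The quadratic form $(w-1)r^2-wrr'+Kr'^2$ is therefore nonnegative. Taking $r=Y^*-g$ and $r'=Y^*-m'$ gives
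$$(Y^*-g)^2\le K(Y^*-m')^2+(1+\Gamma)\pi(Y^*-g)(m'-g).$$
Take expectations, apply (3) and Jensen's inequality, and take the infimum over $Q'$. $\Box$

### Proof of Theorem 2

A *world* is a finitely supported law of $(C,A,D,Y^*)$ in which $A$ is a fair coin and $\mathbb P(D=1\mid C,A,Y^*)\ge1/\Gamma$. Selection in a world may be confounded. Worlds are *indistinguishable* if they give the same law to the observed record.

By Lemma 2, a guarantee that is uniform under Assumption 2 also holds in any finite family of indistinguishable worlds, and the output has the same law in all of them.

We will use one way of building such worlds repeatedly. Suppose that laws $R_1,R_2$ of $(C,A,Y^*)$ have the same $(C,A)$ marginal and likelihood ratio in $[1/\Gamma,\Gamma]$. Funding with probability $\min(R_1,R_2)/R_j$ under $R_j$ makes them indistinguishable.

In parts (a)–(c), $A$ is independent of everything else, so every model in $\mathcal F$ has zero disparity. Put $q=1/(1+\Gamma)$.

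**(a)** Let $C$ be constant. Let $\mathbb P(Y^*=1)$ be $q$ in one world and $1-q=\Gamma q$ in the other. By Lemma 2, up to a vanishing error, the prediction $u$ at a new applicant is independent of that applicant's outcome and has the same law in both worlds. Given $u$, the two expected losses sum to $u^2+(1-u)^2$.

For a classifier this sum is $1$. With $\mathcal F=\{0,1\}$, the optimum in each world is $q$, so $2\kappa q\ge1$. For a real prediction the sum is at least $1/2$. With $\mathcal F=\{q,1-q\}$, the optimum is $q(1-q)$, so $2\kappa q(1-q)\ge1/2$. These are the two stated bounds.

**(b)** Let $Y^*=0$, $C\in\{1,\dots,M\}$ and $\mathcal F=\{f_1,\dots,f_M\}$, where $f_j=1\{C=j\}$. Put $Z=1+(M-1)\Gamma$. In world $j$, cell $j$ has probability $1/Z$ and is always funded. Every other cell has probability $\Gamma/Z$ and is funded with probability $1/\Gamma$.

The funded records and the number of rejections have the same joint law in all worlds. In world $j$ the optimum is $1/Z$, and $Q$ has loss $(\Gamma-(\Gamma-1)Q(f_j))/Z$. Averaging over $j$ gives $\kappa\ge\Gamma-(\Gamma-1)/M$. Let $M\to\infty$.

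**(c)** Let $C$ be uniform on the vectors in $\{0,1\}^M$ with $M/2$ ones, and let $\mathcal F$ consist of the coordinates $f_j=C_j$. In world $j$, conditionally on $C$:

- with probability $1-q$, we have $Y^*=C_j$ and the applicant is funded with probability $1/\Gamma$;
- with probability $q$, we have $Y^*=1-C_j$ and the applicant is always funded.

Then $\mathbb P(D=1,Y^*=y\mid C)=q$ for both values of $y$, so the worlds are indistinguishable. In world $j$, the model $f_j$ has loss $q$. Every other $f_i$ has loss
$$q\big(1+(\Gamma-1)\mathbb P(C_i\ne C_j)\big)=q\Big(1+(\Gamma-1)\frac M{2(M-1)}\Big).$$
A mixture of at most $k<M$ models omits some $f_j$. In at least one world, the output therefore has this larger loss with probability at least $1/M$.

**(d)** Fix $0<\zeta\le q$. Let $C$ and $A$ be independent fair coins, with $Y^*=1$ whenever $C=1$. Given $C=0$, let $Y^*=1$ with probability $\zeta$, except that this probability is $\Gamma\zeta$ for group 1 in world 2. The likelihood ratio lies in $[1/\Gamma,\Gamma]$, so the worlds can be made indistinguishable.

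Take $\mathcal F=\{f,1\}$ with $f=C$. The constant model is balanced for the positive class in both worlds. The model $f$ is balanced in world 1. In world 2 its absolute disparity is
$$\frac1{1+\zeta}-\frac1{1+\Gamma\zeta}>0.$$
Let $t$ be half of this number. Meeting the cap in world 2 forces $\hat Q(f)\le1/2+o_P(1)$.

In world 1 the output then has loss at least $(1-\zeta)/4-o_P(1)$, while $\operatorname{opt}(t)\le\zeta/2$. Thus $\kappa\ge(1-\zeta)/(2\zeta)$, and $\zeta$ can be arbitrarily small. Exchanging the labels handles the negative class. $\Box$

### Proof of Theorem 3

**Lower bound.** Fix an admissible triple. Let $\sigma$ be the law of $T$, let $w(y,u)=\mathbb E[W\mid T=y,U=u]$, and let $Z=\mathbb EW$. Let $C_1,\dots,C_M$ be independent copies of $U$, let $\mathcal F$ consist of the coordinates $f_j=C_j$, and let $A$ be independent of everything else. Define world $j$ by
$$\mathbb P(Y^*=y\mid C)=\frac{\sigma(y)w(y,C_j)}Z,\qquad\mathbb P(D=1\mid C,Y^*)=\frac1{w(Y^*,C_j)}.$$
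Admissibility makes the first expression a probability distribution. The worlds are indistinguishable because $\mathbb P(D=1,Y^*=y\mid C)=\sigma(y)/Z$.

In world $j$, the model $f_j$ has loss $\mathbb E[Wl(T,U)]/Z$, and every other model has loss $\mathbb E[Wl(T,U')]/Z$. Apply Lemma 2 and average over $j$. Every attainable $\kappa$ satisfies
$$(1-1/M)\,\mathbb E[Wl(T,U')]\le\kappa\,\mathbb E[Wl(T,U)].$$
Letting $M\to\infty$ gives (2).

**Upper bound.** Put $\kappa=\kappa(l,\Gamma)$. We use $2n$ observations and failure probability $2\delta$, which affects only constants.

*Reduction to finitely many mixtures.* On the first $n$ observations, choose an empirical $L_1$ cover $\mathcal F_0\subseteq\mathcal F$ of radius $1/n$. By the packing bound quoted in Lemma 1, its size $M$ can be taken to satisfy $\log M=O(d\log n)$.

On the event of Lemma 1, each $f$ is within $2\nu$ of its representative in $L_1(P)$. Replacing models by their representatives changes the loss by $O(\nu)$ and the disparity by at most $2\nu/p_0$. The polytope
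$$\{Q\in\Delta(\mathcal F_0):|\widehat{\operatorname{disp}}(Q)|\le t+3\nu/p_0\}$$
therefore has a vertex $v^*$ with $\operatorname{loss}(v^*)\le\operatorname{opt}(t)+O(\nu)$. All its members have absolute disparity at most $t+O(\nu)$. Each vertex is either a vertex of the simplex or the intersection of an edge with one of two hyperplanes, so there are at most $M^2$ vertices.

*Exponential weights.* Run exponential weights over these vertices on the remaining $n$ observations. Let $Q_i$ be the mixture held before round $i$. Let $\rho$ be the law of $f(X_i)$ under $f\sim Q_i$, viewed as a distribution on $\{f(X_i):f\in\mathcal F_0\}$. Take $a$, $\psi$ and $\lambda$ from Lemma 3, and assign the prediction $u$ the gain
$$b_i(u)=\lambda(u)+D_i\,\psi\big(a(Y_i^*,u)-\lambda(u)\big).$$
This gain is observable, and $|b_i|\le3\Gamma^2$. Set $b_i(Q)=\sum_fQ(f)\,b_i(f(X_i))$.

Given the past and $(X_i,Y_i^*)$, the mean of $b_i(u)$ is $\lambda+\pi\psi(a-\lambda)$. Since $\pi\in[1/\Gamma,1]$, we have $\pi\psi(z)\ge z$ for every real $z$. This mean is therefore at least $a(Y_i^*,u)$. By Lemma 3, its average under $\rho$ is at most zero. Consequently
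$$\mathbb E[b_i(v^*)-b_i(Q_i)\mid\text{past}]\ge\operatorname{loss}(Q_i)-\kappa\operatorname{loss}(v^*).$$

With $N$ experts and gains bounded by $B$, exponential weights has regret $O(B\sqrt{n\log N})$ on every sequence [21]. This bounds $\sum_i(b_i(v^*)-b_i(Q_i))$ by $O(\Gamma^2n\nu)$. By Azuma's inequality, with probability at least $1-\delta$ the sum of the conditional means obeys a bound of the same order. Since loss is linear in $Q$, the mixture $\hat Q=n^{-1}\sum_iQ_i$ satisfies the claim. $\Box$

### Proof of Corollary 1

For an admissible triple, put $H=\mathbb E[WT\mid U]/\mathbb EW$. Then (2) reads
$$\mathbb EL(H,U')\le\kappa\,\mathbb EL(H,U).\tag{5}$$
Because $T$ is independent of $U$ and $W\in[1,\Gamma]$, the largest value $p$ and the smallest value $p'$ of $H$ obey the stated constraints.

Conversely, take any finitely supported $(H,U)$ with $H\in[p',p]$, where $p$ and $p'$ obey the constraints. If $p=p'$, then (5) is trivial. Otherwise $0<p'<p<1$. Let $T$ be independent of $(H,U)$ with $\mathbb P(T=1)=p'/(p'+1-p)$. Set $W=H/p'$ if $T=1$, and $W=(1-H)/(1-p)$ if $T=0$. This triple is admissible and turns (2) into (5).

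Both sides of (5) are affine in $H$, so we may randomize $H$ onto $\{p,p'\}$. Put $\theta=\mathbb P(H=p)$. For fixed $\theta$, both sides are linear in the two conditional laws of $U$. It therefore suffices to take $U=u$ when $H=p$, and $U=u'$ otherwise. Writing $N$ for the numerator in the corollary, (5) becomes
$$\theta(1-\theta)N\le(\kappa-1)\big[\theta L(p,u)+(1-\theta)L(p',u')\big].$$
The formula follows from $\inf_{0<\theta<1}\{x/(1-\theta)+y/\theta\}=(\sqrt x+\sqrt y)^2$.

For cost-sensitive classification, $N$ can be positive only when $u=1$ and $u'=0$. The ratio is then
$$\frac{(p-p')(c_0+c_1)}{\big(\sqrt{(1-p)c_0}+\sqrt{p'c_1}\big)^2}.$$
The constraints give $p-p'\le(\Gamma-1)\min(p',1-p)$, which yields the upper bound. Equality holds at $p'=1-p=1/(1+\Gamma)$. $\Box$

### Proof of Theorem 4

**Upper bound.** For a classifier $f$, let $a$ be the probability that $f$ is wrong and $\tilde f$ is right. Let $b$ be the probability of the reverse. Since $1\le\Gamma\pi\le\Gamma$,
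$$a-\tau b\le\operatorname{cost}(f)\le Ga-\tau b.$$
The losses of $f$ and $\tilde f$ exceed $a$ and $b$ by the same nonnegative amount, and $1\le\tau\le G$. By linearity,
$$\operatorname{loss}(Q)-\tau\operatorname{loss}(\tilde f)\le\operatorname{cost}(Q)\le G\operatorname{loss}(Q)-\tau\operatorname{loss}(\tilde f).\tag{6}$$

The case weights in the cost are bounded in absolute value by $G\le\Gamma^2$, and $1\{f\ne\tilde f\}=\tilde f+(1-2\tilde f)f$. Lemma 1 therefore gives $|\widehat{\operatorname{cost}}-\operatorname{cost}|\le2\Gamma^2\nu$ uniformly. The left inequality in (6) proves property 1. The right inequality makes every $Q$ in property 2 feasible, and the disparity bound follows from Lemma 1.

**Lower bound.** Fix $G'<G$. Take statistical parity, $\tilde f=1-A$, $f=1$ and $\mathcal F=\{f,\tilde f\}$. Then $|\operatorname{disp}(Q)|=Q(\tilde f)$.

Let $Y^*=1$ in group 0. In group 1, let $Y^*=1$ with probability $p_j$ in world $j$, where
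$$\frac1{1+\Gamma}<p_2<\frac1{1+\tau},\qquad1-p_1=\frac{1-p_2}\Gamma.$$
The lower bound on $p_2$ gives $p_1\le\Gamma p_2$, so the worlds can be made indistinguishable.

In world 1, $\tau\operatorname{loss}(\tilde f)/\operatorname{loss}(f)=\tau p_1/(1-p_1)$. This tends to $G$ as $p_2\uparrow1/(1+\tau)$, so we can choose $p_2$ to make it exceed $G'$. Property 2 with factor $G'$ then forces a report with $\hat Q(f)\to1$ in probability. By Lemma 2 the same happens in world 2. There,
$$\operatorname{loss}(f)=\frac{1-p_2}2>\frac{\tau p_2}2=\tau\operatorname{loss}(\tilde f),$$
which contradicts property 1. $\Box$

## B Auxiliary Lemmas

### B.1 Uniform Convergence

**Lemma 1.** *Suppose Assumption 1 holds, and fix at most four weights $Z$, each a $[-1,1]$-valued function of the observed record. For a sufficiently large constant $c\ge2$ depending only on $p_0$, the following holds with probability at least $1-\delta$. For all $f,f'\in\mathcal F\cup\{1\}$, the sample means of $Zff'$ and $|f-f'|$ are within $\nu$ of their expectations, and $|\widehat{\operatorname{disp}}(f)-\operatorname{disp}(f)|\le\nu$.*

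By linearity in each factor, the bounds on $Zff'$ and on the disparity extend to mixtures.

*Proof.* We use two standard facts.

- An $\varepsilon$-separated subset of $\mathcal F$, in $L_1$ of any probability measure, has at most $e(d+1)(2e/\varepsilon)^d$ elements [19].
- If a class of $[-1,1]$-valued functions has all empirical $L_1$ covering numbers at radius $\varepsilon/8$ bounded by $N$, its uniform deviation exceeds $\varepsilon$ with probability at most $8N\exp(-n\varepsilon^2/128)$ [20, Chapter II].

Covering $f$ and $f'$ separately shows that each class in the lemma has $\log N=O(d\log(2/\varepsilon))$ for $\varepsilon\le1$. The same holds with the additional weights $A$ and $1-A$. A union bound makes all these deviations at most $\varepsilon=p_0\nu/4$ when $c$ is large enough.

Each group mean is a ratio whose numerator and denominator are then estimated within $\varepsilon$. The estimated ratio lies in $[0,1]$, so its error is at most $2\varepsilon/p_0=\nu/2$. $\Box$

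### B.2 Hiding the Outcome in the Features

**Lemma 2.** *Fix a world $R$ and a sample size $n$. There are laws $P_\theta$, indexed by a random $\theta$, with features $X=(C,A,B,V)$ where $B\in\mathbb N$ and $V\in[0,1)$, such that:*

1. *Every $P_\theta$ satisfies Assumption 2 and gives $(C,A,D,Y^*)$ the law $R$.*
2. *Averaged over $\theta$, the law of $n+1$ draws is within $O(1/n)$ in total variation of $n+1$ draws from $R$ with independent noise $(B,V)$ appended. The law of this noise does not depend on $R$.*

*Proof.* Generate $Y^*$ as a function of $(C,A,S)$, where $S$ is uniform on $[0,1)$ and independent of $(C,A)$. Generate $D$ from its conditional law given $(C,A,Y^*)$, using fresh randomness. Let $B$ be independent and uniform on $\{1,\dots,n^3\}$. Let the coordinates $\theta_b$ be independent and uniform on $[0,1)$, and put $V=S+\theta_B\bmod1$.

For fixed $\theta$, the features determine $S$ and hence $Y^*$. Selection is therefore unconfounded, and $\mathbb P(D=1\mid X)\ge1/\Gamma$.

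The $n+1$ values of $B$ are distinct with probability $1-O(1/n)$. On that event, after averaging over $\theta$, the values of $V$ are independent uniform variables, independent of all other coordinates of the draws. $\Box$

A model that depends only on $(C,A)$ has the same loss and disparity under $P_\theta$ as under $R$. Averaging a uniform guarantee over $\theta$ therefore transfers it, with error $O(1/n)$, to data drawn from $R$ with noise appended. For indistinguishable worlds those data have a common law, and so does the output. For predictors outside $\mathcal F$, draw $n+1$ serves as the test point.

### B.3 Imputing Gains for Rejected Applicants

**Lemma 3.** *Let $\rho$ be a distribution on a finite set $\mathcal U_0\subseteq\mathcal U$. Put $\psi(z)=\max(z,\Gamma z)$ and*
$$a(y,u)=\sum_{u'}\rho(u')\,l(y,u')-\kappa(l,\Gamma)\,l(y,u).$$
*There is a function $\lambda:\mathcal U_0\to[-\Gamma,1]$ such that, for all $y\in\mathcal Y$ and $p\in[1/\Gamma,1]$,*
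$$\sum_u\rho(u)\big[\lambda(u)+p\,\psi(a(y,u)-\lambda(u))\big]\le0.$$

*Proof.* The left side is continuous and convex in $\lambda$ on a compact cube. By compactness, it suffices to satisfy any finite collection of the inequalities. By the minimax theorem, it then suffices to satisfy their average under each finitely supported law $\sigma$ of $(y,p)$.

Fix $\sigma$. For each $u$, consider the convex function
$$z\mapsto z+\mathbb E_\sigma[p\,\psi(a(y,u)-z)].$$
We have $a\in[-\Gamma,1]$. The slope is $1-\Gamma\,\mathbb E_\sigma p\le0$ to the left of this interval, and $1-\mathbb E_\sigma p\ge0$ to its right. The function therefore has a global minimizer $\lambda(u)\in[-\Gamma,1]$.

Zero is a subgradient at $\lambda(u)$. So there are numbers $w(y,p,u)\in\partial\psi(a(y,u)-\lambda(u))\subseteq[1,\Gamma]$ with $\mathbb E_\sigma[pw]=1$. Since $\psi(z)=wz$ whenever $w\in\partial\psi(z)$, the minimum value is $\mathbb E_\sigma[p\,w\,a(y,u)]$.

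Draw $(T,\Pi)$ with probabilities proportional to $p\,\sigma(y,p)$, draw $U\sim\rho$ independently, and set $W=w(T,\Pi,U)$. Then $\mathbb E[W\mid U]=1/\mathbb E_\sigma p$, so $(T,U,W)$ is admissible. The average of the minimum values under $\rho$ equals
$$(\mathbb E_\sigma p)\;\mathbb E\big[W\big(l(T,U')-\kappa(l,\Gamma)\,l(T,U)\big)\big],$$
which is at most zero by (2). $\Box$
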